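# Distributed k-Means with Outliers in Local Memory Independent of k and z

Claude

*Autonomous unpublished manuscript*

**Abstract.** In k-means with $z$ outliers, one chooses $k$ centers among $n$ points of a metric space, sets $z$ points aside, and pays the squared distance of every other point from its closest center. Dandolo, Pietracaprina and Pucci showed that a MapReduce algorithm can nearly match the accuracy of a given sequential algorithm, with a local memory that grows like $\sqrt{n(k+z)}$. We remove the dependence on both $k$ and $z$. For every constant $\delta>0$ and every $\gamma\in(0,1)$, we give a randomized constant-round algorithm with local memory $n^\delta(\log n/\gamma)^{O(D)}$, where $D$ is the doubling dimension of the input. It loses only a factor $1+\gamma$ against the sequential, possibly bicriteria, algorithm run by the reducers. In particular, it can return a $(1+\gamma)$-approximation with at most $k$ centers and $z$ outliers, for all $k$ and $z$. The main tool is a decomposition of the input into independent pieces with polylogarithmic summaries, which preserves both budgets exactly.

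## 1 Introduction

Center-based clustering describes a dataset through a few representatives. In discrete k-means, these are $k$ of the $n$ input points, chosen to minimize the sum of the squared distances from each point to its closest representative. A handful of erroneous points can dominate this sum. The formulation with *$z$ outliers* [CKMN01] therefore lets the solution ignore $z$ points.

Distributed algorithms for this problem usually compress the input into a coreset and solve the coreset on one machine. That machine must have room for $k+z$ points, so its memory is linear in $n$ once a fixed percentage of the data is noise. This paper shows that, in low doubling dimension, the same accuracy is attainable on machines that can hold neither the centers nor the outliers.

### 1.1 Related Work

In the sequential setting, the first constant ratio respecting both budgets was $53.002+\epsilon$ [KLS18], recently lowered to $9+\epsilon$ [Jia26]. In doubling metrics, ratio $1+\epsilon$ is obtained in [FKRS19] with $(1+\epsilon)k$ centers, and in [CFS21] with $(1+\epsilon)z$ outliers.

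The closest work is [DPP22], extended to other powers of the distance in [DMPP24]. It starts from a sequential $\alpha$-approximation that uses $\rho k$ centers and $\tau z$ outliers. Its main theorem gives a 3-round $(\alpha+O(\gamma))$-approximation with the same $\rho,\tau$ and local memory
$$O\big(\sqrt{n(\rho k+\tau z)}\,(c/\gamma)^{2D}\log^2 n\big),$$
where $c$ is a constant. Smaller robust coresets are now known [HJLW23, JL25], but $\Omega(z)$ points are necessary [HJLW23]. In the coordinator model, [GLZ19, LG18] make the communication independent of $z$ by discarding extra points.

Without outliers, several constant-round algorithms work with local memory $n^\delta$ for every $k$. They achieve ratio $O(\epsilon^{-2})$ with $(1+\epsilon)k$ centers in Euclidean [CGJKV24] and doubling spaces [BFOSS26], and a constant ratio with $k$ centers in Euclidean spaces [CJJLW26].

### 1.2 Our Contribution

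We obtain ratio $(1+\gamma)\alpha$, with $\rho k$ centers and $\tau z$ outliers, in $O(1)$ rounds and with local memory
$$n^\delta(\log n/\gamma)^{O(D)}$$
for any constant $\delta>0$ (Theorem 2). The aggregate memory is near-linear for fixed $D,\gamma$ and polynomial aspect ratio. Exhaustive search in the reducers gives $\alpha=\rho=\tau=1$, in quasi-polynomial local time for fixed $D,\gamma$. We know of no published constant-round algorithm that approximates k-means with exactly $z$ outliers in local memory $n^\delta$ for all $k$ and $z$.

Compared with [DPP22], our algorithm is randomized, takes more than three rounds, and has a factor $(\log n)^{O(D)}$ whose exponent we have not optimized. It uses an upper bound on $D$, and its sequential subroutine must accept a prescribed set of candidate centers.

Like [CFS21], we first free some resources and then spend them to repair the damage done by a random partition. The main new ingredient is a logarithmic barrier that frees centers and outliers together and leaves a very rigid solution. This lets us repair the cuts even when nothing could be freed. Density-based cells followed by a dynamic program also appear in [Jia26], and [CJJLW26] uses a different kernelization to meet the budget $k$. Other borrowed tools are credited where they are used.

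**Organization of the paper.** Section 2 fixes notation and the model. Section 3 constructs the pieces, shares the budgets among them, and proves the main theorem. Section 4 discusses sequential subroutines, and Section 5 concludes.

## 2 Preliminaries

Let $P$ be a set of $n$ points whose pairwise distances lie in a known range $[1,\Delta]$, where $1\le\log\Delta\le n^{O(1)}$. Write $B(p,t)=\{q\in P:d(p,q)\le t\}$ and $\mathrm{cost}(I,S)=\sum_{p\in I}d(p,S)^2$. A *solution* is a pair of sets $S,I\subseteq P$ with $|S|\le k$ and $|I|\ge n-z$, and $\mathrm{OPT}$ is the least cost of a solution. Ties between closest centers are broken by a fixed order. We assume that $n$ is large, $k\ge1$ and $k+z<n$, so that $1\le\mathrm{OPT}\le n\Delta^2$.

A *weighted instance* $T$ consists of clients with positive integer weights and of candidate centers. Its optimum with at most $k'$ centers, after deleting $z'$ units of weight, is $\mathrm{OPT}_{k',z'}(T)$.

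Fix $\delta,\gamma\in(0,1)$, and let $L$ be the least power of two above $c_0\log_2 n/\gamma$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and the constant $c_0$ is large compared with all of them. Only the number of rounds and the exponent in $L^{O(D)}$ may depend on $\delta$.

| Symbol | Meaning |
|---|---|
| $U$ | estimate of $\mathrm{OPT}$ |
| $(S,I)$ | the stable solution of Lemma 3 |
| $x-1,\ y-1$ | its unused centers and unused outliers |
| $f,\ R^2,\ W$ | price of a center, price of an outlier, lower bound on cluster sizes |
| $g,\ R_0,\ N$ | $f/L^{10}$, $\sqrt{g/W}$, $2U/g$ |
| $r(p),\ A,\ Q_a,\ \pi(p)$ | radius, anchors, core, proxy |

*Table 1: Notation used in Section 3.*

**Fact 1.** *For any sequence of integers in $[-K,K]$ there are disjoint blocks of indices, each of size at most $2K$ and of sum zero, with the following property. In every prefix, of sum $\sigma$ say, all but at most $|\sigma|+2K^3$ indices lie in blocks contained in that prefix.*

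*Proof.* Add the indices to a pool in order, and extract a block whenever possible. What remains contains no zero. It also cannot contain both $K^2$ positive and $K^2$ negative entries: some values $a$ and $-b$ would then occur $K$ times each, and $b$ copies of $a$ with $a$ copies of $-b$ form a block. So the entries of one sign have total absolute value at most $K^3$, and those of the other sign at most $|\sigma|+K^3$. ∎

**Doubling Dimension.** We assume that every ball of $P$ is covered by $2^D$ balls of half its radius, for a given $D\ge1$. Hence, for $\Lambda\ge2$, a ball of radius $\Lambda t$ splits into $\Lambda^{O(D)}$ sets of diameter at most $t$.

**Model of Computation.** In a MapReduce round, records are grouped by key and each group is processed by one reducer. A point or a number takes $O(1)$ words, and a reducer can evaluate distances between the points it holds. Input and output are distributed. We call a computation *efficient* if it takes $O(1)$ rounds, local memory $n^\delta L^{O(D)}$ and aggregate memory $nL^{O(D)}$. Sorting and prefix sums are efficient [GSZ11], and therefore so are aggregation and broadcast by key.

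## 3 MapReduce algorithm for k-means with z outliers

The algorithm cuts $P$ into pieces, solves a summary of each piece for all local budgets, and chooses the budgets by a knapsack computation.

To show that the cuts are harmless, we modify an optimal solution three times. Subsection 3.2 makes it stable, so that it has few defects with respect to a computable set of dense spots. Subsection 3.3 moves the defects to places that the algorithm can identify. Subsection 3.4 repairs the cuts with the unused budgets.

A run of the algorithm receives an estimate $U$ of $\mathrm{OPT}$. All distance scales it uses are within a factor $(nL)^{O(1)}$ of $\sqrt U$, a range containing fewer than $L$ powers of two.

### 3.1 Geometric primitives

The first primitive uses recursive sampling in the style of [Cla99]. Related parallel primitives appear in [BFOSS26].

**Lemma 1.** *Let $t>0$ and $\Lambda=L^{500}$. With high probability, one can efficiently partition $P$ into $t$-tiles of diameter at most $t$, each containing a designated pivot, and list for every point all pivots within distance $\Lambda t$. Every list has length $L^{O(D)}$.*

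*Proof.* Let $u=t/4$ and $m=n^\delta L^{cD}$ for a large constant $c$. We process groups recursively, starting from $P$. For a group $X$, let $Y=X$ if $|X|\le m$, and otherwise let $Y$ consist of $m$ uniform samples from $X$. For $i\ge0$, let $Y_i$ be a greedy maximal subset of $Y$ with pairwise distances above $2^iu$.

A point $p\in X$ with $d(p,Y)\le u$ joins the tile whose pivot is its closest point in $Y_0$. That pivot is within distance $2u$. If instead $2^iu<d(p,Y)\le2^{i+1}u$, then $p$ joins the subgroup $(i,q)$, where $q$ is its closest point in $Y_i$. In this case $d(p,q)\le3\cdot2^iu$.

Subgroup $(i,q)$ splits into $2^{O(D)}$ sets of diameter at most $2^iu$, each inside a ball that misses $Y$. There are at most $n^2$ distinct balls, so with high probability every ball missing $Y$ has $O(|X|\log n/m)$ points of $X$. Subgroups thus have at most $|X|/n^\delta$ points, and the recursion has constant depth.

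To build its list, a point $p$ descends the recursion. At $X$ it collects the points of $Y_0$ within distance $\Lambda t$. It then visits every subgroup $(i,q)$ with
$$2^iu-\Lambda t<d(p,Y)\le2^{i+1}u+\Lambda t,\qquad d(p,q)\le3\cdot2^iu+\Lambda t.$$
These include all subgroups meeting $B(p,\Lambda t)$. There are $O(\log\Lambda)$ choices of $i$, and $\Lambda^{O(D)}$ choices of $q$ for each. The members and visitors of a group are handled in batches of $m$, each with a copy of $Y$. ∎

Let $\zeta=L^{-100}$. Define $\tilde B(p,t)$ as the union of the $(\zeta t/2)$-tiles whose pivots are within $(1+\zeta/2)t$ of $p$. Then
$$B(p,t)\subseteq\tilde B(p,t)\subseteq B(p,(1+\zeta)t),$$
and sums and minima over these sets are efficiently computable for all $p$. Letting $t$ range over the powers of $1+1/L$ also gives $(1+3/L)$-approximate nearest neighbors in any subset, within our range of scales. Keeping two candidates per tile allows a point to exclude itself.

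The second primitive is the partition of [CKR04], with the telescoping analysis of [FRT04].

**Lemma 2.** *One can efficiently sample nested partitions of $P$, one for each scale $L^i$, as follows. A cell of level $i$ has diameter at most $L^i$ and has $L^{O(D)}$ children. For all $p$ and $i$, the ball $B(p,L^{i-100})$ lies in one cell of level $i$ with probability at least $1-L^{-98}$.*

*Proof.* For level $i$, order $P$ randomly and set $t=(1/8+4j\zeta)L^i$, where $j$ is uniform in $\{0,\dots,1/(32\zeta)-1\}$. Label each $q$ with the first point of $\tilde B(q,t)$. Two points share a cell of level $i$ if their labels agree at all levels from $i$ upwards. The diameter bound follows. Each label is the first point of a tile, so Lemma 1 bounds the number of children.

For $q\in B(p,\zeta L^i)$, the set $\tilde B(q,t)$ lies between $B^-=B(p,t-\zeta L^i)$ and $B^+=B(p,t+2\zeta L^i)$. All these points get the same label unless the first point of $B^+$ is outside $B^-$. This has probability at most $\ln(|B^+|/|B^-|)$, whose average over $j$ is at most $32\zeta\ln n\le L^{-99}$. A union bound over the levels completes the proof. ∎

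### 3.2 A stable solution

Assume that $\mathrm{OPT}\le U\le(1+1/L)\mathrm{OPT}$, and let $\theta=U/L$. For a solution $(S,I)$, put $x=k+1-|S|$ and $y=|I|-(n-z)+1$. Both are integers in $[1,n]$. From now on, $(S,I)$ is a solution minimizing
$$\Phi=\mathrm{cost}(I,S)-\theta\ln x-\theta\ln y .$$
It is used only in the analysis. Comparison with an optimal solution gives
$$\mathrm{cost}(I,S)\le\mathrm{OPT}+2\theta\ln n\le2U.\tag{1}$$
The *cluster* of $s\in S$ is the set of points of $I$ whose closest center is $s$. Let $w_s$ be its size and $c_s$ its cost.

**Lemma 3.** *There are powers of two $f,R,W$ with $f\asymp\theta/x$, $R^2\asymp\theta/y$ and $f/R^2\lesssim W\le n$ such that:*

- *(a) If $d(p,S)\le R/2$, then $p\in I$. If $p\in I$, then $d(p,S)\le LR$.*
- *(b) Adding one center to $S$ lowers $\mathrm{cost}(I,S)$ by $O(Lf)$.*
- *(c) Every $s\in S$ has $w_s\ge W$ and $c_s/w_s\lesssim Lf/W$. Also, $c_s+2w_sd(s,s')^2\ge f/2$ for every other $s'\in S$.*
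- *(d) Serving $LW$ or more points of $P\setminus I$ from any one point costs at least $f/2$.*

*Proof.* Let $f_0=\theta/x$ and $\lambda=\theta/y$. Removing a center lowers the logarithmic part of $\Phi$ by at least $f_0/2$, and adding a point to $I$ lowers it by at least $\lambda/2$.

We claim that $w_s\ge y/(4x)$ for all $s$. Otherwise, deleting $s$ and its cluster leaves a solution and changes $\Phi$ by at most $-f_0/2+2\lambda w_s<0$. Set $W_0=y/(4x)$ if $x\ge2$, and $W_0=\min_sw_s$ if $x=1$. Obtain $f,R,W$ by rounding $f_0,\sqrt\lambda,W_0$ down to powers of two.

(a) Adding to $I$ a point within $R/2$ of $S$ would lower $\Phi$. If $y\ge2$, any $p\in I$ may be deleted, so $d(p,S)^2\le2\lambda$. If $y=1$, then $d(p,S)^2\le2U=2L\lambda$.

(b) If $x\ge2$, adding a center is allowed, so it saves at most $2f_0$. If $x=1$, it saves at most $2U=2Lf_0$.

(c) The first bound is the claim above. If $x\ge2$, the proof of (a) gives $c_s/w_s\le2L\lambda\le Lf_0/W_0$. If $x=1$, then $c_s/w_s\le2U/W_0=2Lf_0/W_0$. Finally, closing $s$ and sending its cluster to $s'$ adds at most $c_s+2w_sd(s,s')^2$ to the cost, and this must be at least $f_0/2$.

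(d) Open the serving point and add the served points to $I$. If $x=1$, also delete a smallest cluster and its center. In both cases $y$ grows by at least $LW-W_0\ge8y/x$. So the logarithmic part of $\Phi$ falls by at least
$$\theta\ln\frac{1+8/x}{1+2/x}\ge\frac{6\theta}{x+8}\ge\frac{f_0}{2},$$
and the added cost must be at least as large. ∎

The algorithm tries all $O(\log^3n)$ triples $(f,R,W)$ compatible with Lemma 3 for some $x,y\in[1,n]$. The resource bounds below hold for every triple. Claims involving $(S,I)$ refer to the correct one. Put
$$g=f/L^{10},\qquad R_0=\sqrt{g/W}\lesssim R/L^5,\qquad N=2U/g\asymp L^{11}x .$$

Adapting the radii of [MP03], let the *radius* $r(p)$ be the least power of two $t$ with $|\tilde B(p,t/2)|\,t^2\ge g$. Then $\sqrt{g/n}\le r(p)\le4\sqrt g$, and
$$|B(p,r(p))|\,r(p)^2\ge g,\qquad |B(p,t)|\,t^2\ge g\ \Rightarrow\ r(p)\le4t,\qquad r(q)\le4\big(r(p)+d(p,q)\big).\tag{2}$$
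The last inequality follows from the first two. We select dense spots by one round of random priorities, as in [CGJKV24, CGGJ25].

**Lemma 4.** *One can efficiently compute a set $A$ of anchors, each of radius at most $L^6R_0$, such that:*

- *(a) Distinct anchors satisfy $d(a,b)>L^3\max\{r(a),r(b)\}$. Every point within $L^3r(a)$ of an anchor $a$ has radius at least $r(a)$.*
- *(b) With probability $1-O(n^{-2})$, every $p$ with $r(p)\le L^6R_0$ has an anchor $a$ with $r(a)\le r(p)$ and $d(p,a)\le L^4r(p)$.*

*Proof.* Draw independent uniform values $\xi_p\in[0,1]$. Let $p$ point to the member $q$ of $\tilde B(p,L^3r(p))$ with the lexicographically least key $(r(q),\xi_q)$. The anchors are the points of radius at most $L^6R_0$ that point to themselves. This gives (a).

For (b), follow the pointers from $p$ while the radius is unchanged, exposing values only when needed. The current value is the least exposed one among points of this radius. A further step needs a newly exposed smaller value, so it at least halves the value in expectation. The probability of making $6\log_2n$ steps and ending above $n^{-3}$ is therefore at most $n^{-3}$. Also, all values exceed $n^{-3}$ with probability at least $1-n^{-2}$. Hence every walk makes $O(\log n)$ steps at each radius, and has total length $O(L^3r(p)\log n)\le L^4r(p)$. ∎

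We condition on the success of Lemmas 1 and 4. The *core* of an anchor $a$ is $Q_a=\tilde B(a,4r(a))\subseteq B(a,5r(a))$. Cores are disjoint. A point $p$ is

- *heavy* if $r(p)\le R_0/L^2$;
- *deep* if $r(p)<R_0/L^{60}$;
- *settled* if $r(p)+d(p,S)\le R/2$. This term always refers to the stable solution.

Given any set of centers, an anchor $a$ is *occupied* if some center is within $Lr(a)$ of it, and *vacant* otherwise. A center $s$ is *stray* if $d(s,a)>Lr(a)$ for all anchors $a$. The *defects* are the stray centers and the vacant settled anchors.

Let $E$ be obtained from $I$ by removing every core that is contained in a single cluster of $(S,I)$.

**Lemma 5.**

- *(a) Heavy points are settled. A settled point $p$ belongs to $I$ and has $d(p,S)\le L^6r(p)$.*
- *(b) Every $s\in S$ has $r(s)\le L^6R_0$.*
- *(c) The set $S$ has at most $N$ stray centers and at most $N$ vacant settled anchors.*
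- *(d) We have $\sum_{p\in E}r(p)^2\lesssim U$.*

*Proof.* (a) Suppose that at least half of $B(p,r(p))$ lies in $I$. Then $d(p,S)\le L^6r(p)$, since otherwise opening $p$ would save $\Omega(L^{12}g)=\Omega(L^2f)$, against Lemma 3(b). If $p$ is settled, the whole ball lies in $I$ by Lemma 3(a).

Now let $p$ be heavy. If more than half of the ball were outside $I$, it would contain $\lceil g/(2r(p)^2)\rceil\ge LW$ points of $P\setminus I$. Serving that many from $p$ costs at most $17g$, against Lemma 3(d). Hence $d(p,S)\le L^4R_0\lesssim R/L$, and $p$ is settled.

(b) At least half of the cluster of $s$ lies within $\sqrt{2c_s/w_s}$ of $s$. By (2) and Lemma 3(c),
$$r(s)^2\lesssim\max\{g,c_s\}/w_s\lesssim Lf/W=L^{11}R_0^2.\tag{3}$$

(c), (d) At most $N$ centers have $c_s\ge g$. For each of them, (2) and (3) bound the sum of $r(p)^2$ over its cluster by $O(c_s)$.

Suppose instead that $c_s<g$, and put $t=\sqrt{g/w_s}\le R_0$. Let $a$ be the anchor that Lemma 4(b) gives for $s$. By (3), the core $Q_a$ lies within $O(L^4t)\le R/2$ of $s$. By Lemma 3(c), all other centers are at distance $\Omega(L^5t)$ from $s$. So $Q_a$ is contained in the cluster of $s$. Moreover $d(a,s)\le2r(a)$, since otherwise $B(a,r(a))$ alone would cost at least $g$. Thus $s$ is not stray. Each point $p$ of its cluster outside $Q_a$ has $d(p,a)>4r(a)$, and so $r(p)\le10\,d(p,s)$. This proves (d) and the bound on stray centers.

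Finally, the balls $B(a,r(a))$ of the vacant settled anchors are disjoint subsets of $I$, and each costs at least $g$. ∎

### 3.3 Locating the defects

There are few defects, but many places where they could be. We keep only the cheapest places of each kind, by an exchange argument of the sort used in kernelization.

A *patch* consists of all points of a given radius $r$ in one $(r/L)$-tile. Fix a representative in each patch. A patch contains at most one anchor. Since $|B(p,r/8)|(r/8)^2<g$ by (2), the sum of $r(p)^2$ over a patch is at most $64g$.

Two patches, possibly equal, with radii $r,r'$ are *adjacent* if their representatives are within distance $2L^9\min\{r,r'\}$. Points inherit adjacency, and the properties defined below, from their patches. By (2), adjacent points have radii within a factor $L^{10}$, and
$$p,q\text{ not adjacent}\ \Rightarrow\ d(p,q)>L^9\min\{r(p),r(q)\}.\tag{4}$$
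By Lemma 1, this graph is efficiently computable, and each patch is adjacent to at most $\beta=L^{O(D)}$ patches. We measure distance in the graph in *hops*.

A patch is *rough* if it is not heavy, or if the sum of $r(p)^2$ over its points outside all cores exceeds $g/(L^{13}\beta^3)$. It is *calm* if no rough patch is within three hops.

A *move* $(J,c)$ proposes to serve the cores of a set $J$ of anchors from a point $c$. Its *price* is $\sum_{b\in J}|Q_b|\,d(b,c)^2$. Each move has a calm patch as its *root*, and is of one of the following types.

- **Type 0.** Here $J=\{b\}$ with $b$ in the root, and $c$ is a fixed $(1+3/L)$-approximate nearest neighbor of $b$ in $A\setminus\{b\}$. We require $d(b,c)\le2L^6r(b)$.
- **Type $j\ge1$.** Here $c$ is the representative of the root, and $J$ consists of $j$ anchors adjacent to $c$. We require $Lr(b)/2\le d(b,c)\le2L^6r(b)$ for all $b\in J$.

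For each type, rank the patches that have a move of that type by their cheapest such move. *Select* the first $\lceil4N\beta^3\rceil$ of them, or all if there are fewer. A patch is *marked* if it is within two hops of a patch that is selected or is not calm. All these steps are efficient.

**Lemma 6.** *There are at most $xL^{O(D)}$ marked deep patches. Moreover, there is $S'\subseteq P$ with $|S'|\le|S|$ and $\mathrm{cost}(I,S')\le\mathrm{cost}(I,S)+O(U/L)$ such that:*

- *(a) Every point adjacent to a defect of $S'$ is marked, and $S'$ has at most $2N$ vacant settled anchors.*
- *(b) Settled points have $d(p,S')\le5L^6r(p)$, and points of $I$ have $d(p,S')\le2LR$.*
- *(c) Every $s\in S'$ has $r(s)\le L^6R_0$ and $d(s,S)\le R/10$.*

*Proof.* A marked deep patch is within five hops of a selected or rough patch, and that patch is heavy. There are $O(N\beta^4)$ selected patches. Heavy points outside the cores belong to $E$, so Lemma 5(d) allows only $O(NL^{13}\beta^3)$ rough heavy patches. This proves the first claim.

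*The moves made by $S$.* Call a vacant anchor a *leaf* of its closest center $s$ if $s$ is stray and adjacent to it.

A calm stray center $s$ with $j\ge1$ leaves defines a move of type $j$ rooted at its patch. Indeed, each leaf $b$ is heavy, so $Lr(b)<d(b,s)\le L^6r(b)$. The representative $c$ of the patch satisfies $d(c,s)\le r(s)/L\lesssim d(b,s)/L$.

A calm vacant anchor $b$ that is not a leaf defines a move of type 0. To see this, let $s$ be its closest center. If $s$ is not stray, some anchor $a\ne b$ has $d(s,a)\le Lr(a)\le d(a,b)/L^2$. If $s$ is stray, it is not adjacent to $b$. Then (4) and Lemma 5(a) give $r(s)<d(b,s)/L^9$, so some anchor is within $d(b,s)/L^5$ of $s$. In both cases $d(b,A\setminus\{b\})\le(1+1/L)d(b,S)$.

These moves use disjoint sets of vacant settled anchors, so there are at most $N$ of them. Each has price at most
$$(1+O(1/L))\sum_{b\in J}|Q_b|\,d(b,S)^2.\tag{5}$$

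*Definition of $S'$.* Remove all calm stray centers without leaves. *Undo* each of the above moves whose root is not selected for its type: add $J$ to the centers and, for type $j\ge1$, remove the stray center.

For each undone move, choose a move of the same type and no greater price, rooted at a selected patch. Choose the new roots more than three hops from each other and from all defects of $S$. This can be done greedily, since at most $3N\beta^3$ patches are ever excluded. *Apply* each chosen move $(J,c)$: remove all centers within $Lr(b)$ of each $b\in J$ and, for type $j\ge1$, add $c$.

Let $S'$ consist of the remaining centers and all added points. The anchors of applied moves are distinct, heavy and not defects, so they are occupied in $S$. Hence $|S'|\le|S|$. Every defect of $S'$ is within one hop of a selected or non-calm patch. Only anchors of applied moves become vacant, and there are at most $N$ of these. This proves (a). All added points are heavy, which gives (c) by Lemma 5.

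*Distances.* A removed center is either calm or, by Lemma 4(a) and (4), within two hops of the root of an applied move. In both cases it is heavy. If it is the closest center $s$ of a point $p$, then
$$p,s\text{ not adjacent}\ \Rightarrow\ d(p,s)>L^9r(s).\tag{6}$$
This follows from (4), because $r(p)<r(s)$ would make $p$ heavy and force $d(p,s)\le L^6r(p)$.

Anchors of undone moves belong to $S'$. For every other settled anchor $a$, we prove by induction on the radius that
$$d(a,S')\le\begin{cases}(1+1/L)\,d(a,c)&\text{if }a\in J\text{ for an applied move }(J,c),\\(1+1/L)\,d(a,S)&\text{otherwise.}\end{cases}\tag{7}$$
Both bounds are at most $3L^6r(a)$. By Lemma 4(b), once (7) is known up to the radius of a heavy point $q$, we also have
$$d(q,S')\le4L^6r(q).\tag{8}$$

The first case of (7) is trivial for type $j\ge1$, so consider type 0. If $c$ is adjacent to $a$, then by the choice of the roots $c$ is occupied in $S$ and keeps its center. Thus $d(c,S')\le Lr(c)\le d(a,c)/L^2$. If $c$ is not adjacent to $a$, then $r(c)<d(a,c)/L^9<r(a)$, and we apply (8) to $c$.

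In the second case, we may assume that the closest center $s$ of $a$ was removed. Then $s$ is stray or occupies another anchor, so $d(a,s)>Lr(a)$ and $a$ is a defect of $S$. If $a$ were adjacent to $s$, it would be a leaf in an undone move or be within three hops of an applied root. Both are excluded. So (6) gives $r(s)<d(a,s)/L^9<r(a)$, and we apply (8) to $s$. This proves (7).

Part (b) follows from (8), applied to $p$ if $p$ is heavy, and otherwise to its closest center if that was removed.

*Cost.* Let $\Pi$ be the total price of the undone moves. The cores of their anchors lie in $I$ by Lemma 3(a). A point of such a core $Q_b$ is within $5d(b,S)/L$ of $b\in S'$. By (5), we get $\Pi\lesssim U$, and the cost of these cores falls by at least $(1-O(1/L))\Pi$. By (7), the cores of the applied moves now cost at most $(1+O(1/L))\Pi$.

Consider any other $p\in I$ whose closest center $s$ was removed. If $p$ is not adjacent to $s$, then (6) and (8) show that its distance grows by a factor at most $1+1/L$. If it is adjacent to $s$, its patch is not rough, and there are two possibilities.

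- The point $p$ lies in a core $Q_a$. Then $a$ is heavy by Lemma 4(a), and $d(a,s)>Lr(a)$ as above. By (7), the distance of $p$ grows by a factor $1+O(1/L)$.
- The point $p$ lies in no core. Such points belong to at most $2N\beta^3$ patches, none of them rough. By (8), their total new cost is $O(L^{12}\cdot N\beta^3\cdot g/(L^{13}\beta^3))=O(U/L)$.

Summing these contributions proves the cost bound. ∎

### 3.4 Construction of the pieces

Sample the hierarchy of Lemma 2 with fresh randomness. The *leader* of a cell is its anchor of least identifier, if it has one. The *hubs* of a cell are the leaders of its descendants 400 levels below, so there are $L^{O(D)}$ of them. Let $X(p,t)$ be the cell of level $\lceil\log_Lt\rceil+200$ containing $p$.

Each point $p$ searches, up to distance $L^6R$, for a $(1+3/L)$-approximate nearest anchor $a(p)$. Points that find none are declared outliers. By Lemmas 4(b) and 6, no point of $I\cup S'$ is among them.

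The *proxy* $\pi(p)$ is the leader of the cell containing $a(p)$ at the highest level $i$ with $L^{i+1}\le d(p,a(p))$. If there is no such level, $\pi(p)=a(p)$. Using Lemma 4(a), we get for every anchor $a$
$$d(p,\pi(p))\le(1+5/L)\,d(p,A),\qquad d(p,a)\le L^3r(a)/4\ \Rightarrow\ \pi(p)=a.\tag{9}$$

A marked deep patch with representative $c$ is *blocked* if $X(c,r(c))$ contains more than $K_0$ representatives of marked deep patches. By Lemma 6, each level has at most $xL^{O(D)}/K_0$ such cells. By Lemma 1, each cell equals $X(c,r(c))$ for only $L^{O(D)}$ representatives. We can thus fix $K_0=L^{O(D)}$ so that at most $x/L^{50}$ patches are blocked.

Three kinds of cells are *active*:

1. the cells $X(c,r(c))$ of the marked deep patches that are not blocked;
2. all cells $X(p,R_0)$;
3. all cells $X(p,R)$.

We group the anchors, starting from singletons. For each maximal active cell of kind 1, merge the hubs of all active cells of kind 1 in its subtree. Then, for each cell of kind 2, merge the groups containing its hubs. Finally, do the same for kind 3. A *piece* is the set of all points whose proxies belong to one group.

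The first stage creates groups of at most $K_0L^{O(D)}$ anchors. Before each later stage, every group lies within one cell of that stage, so the stage multiplies the maximum group size by at most $L^{O(D)}$. Hence the construction is efficient, each piece has $L^{O(D)}$ anchors, and all hubs of an active cell belong to one piece.

Call $p$ *lucky at scale $t$* if $X(p,t)$ is active and contains $B(p,L^{100}t)$. Define
$$t(p)=\begin{cases}R_0&\text{if }L^{-60}R_0\le r(p)\le L^{20}R_0,\\ r(p)&\text{if }p\text{ is deep and marked.}\end{cases}$$
Such a point is lucky at scale $t(p)$ unless its patch is blocked or an event of probability at most $L^{-98}$ occurs.

From here on, vacancy and defects refer to $S'$. By Lemma 6(a), $t(a)$ is defined for every vacant settled anchor $a$. Let $S''$ be $S'$ together with the vacant settled anchors $a$ that are not lucky at scale $t(a)$. Let $e(p)$ be the distance from $p$ to the closest point of $S''$ *in its own piece*.

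**Lemma 7.**

- *(a) Every settled anchor $a$ has $e(a)\le L^7r(a)$.*
- *(b) Let $p\in I$ be lucky at a scale $t\le R$ with $L^{-60}t\le r(p)+d(p,S')\le L^{60}t$. Let $P'$ be the piece containing the hubs of $X(p,t)$. Then $d(p,S''\cap P')\le(1+1/L)\,d(p,S')$. Moreover, either $p\in P'$ or some hub $u$ of $X(p,t)$ has $d(p,u)+r(u)\le L^{-197}t$.*

*Proof.* Put $\xi=L^{-197}t$. We first prove (b), assuming (a) for anchors of radius at most $\xi$.

Let $s$ be the closest center of $p$ in $S'$, and let $q\in\{p,s\}$. By (2) and Lemma 4(b), $d(q,A)\le L^{65}t$. So $a(q)$ and $\pi(q)$ lie in $X(p,t)$. Let $Y$ be the descendant of $X(p,t)$ that is 400 levels below it and contains $a(q)$, and let $u$ be its leader. The diameter of $Y$ is at most $L^{-199}t$.

Suppose that $q\notin P'$. Then $\pi(q)$ is not a hub, so it was not chosen at the level of $Y$ or higher. Hence $d(q,a(q))<L^{-198}t$, and $\pi(q)$ and $u$ are distinct anchors of $Y$. Lemma 4(a) now gives $d(q,u)+r(u)\le\xi$. For $q=p$, this is the last assertion of (b).

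If $s\in P'$, the first assertion is clear. Otherwise take the hub $u$ obtained for $q=s$. It is settled by Lemma 6(c), so $d(p,S''\cap P')\le d(p,s)+L^7\xi$. By (2), $r(p)\lesssim d(p,s)+\xi$, whence $d(p,s)\gtrsim L^{-60}t$. This proves (b).

We prove (a) by induction on the radius. An occupied anchor has a center within $Lr(a)$ in its piece, by (9). A vacant anchor that is not lucky belongs to $S''$. For a lucky one, apply (b) with $t=t(a)$. Its hypothesis holds by Lemma 6(b), and its proof uses (a) only for radii at most $\xi<r(a)/4$. The same inequality and (2) rule out the second alternative of (b). So $a\in P'$ and $e(a)\le6L^6r(a)$. ∎

For every anchor $a$, draw a uniform point $\hat a\in Q_a$, and let $\hat A$ be the set of these points.

**Lemma 8.** *With probability $1-O(1/L)$, there is a set $I''$ such that $(S'',I'')$ is a solution and*
$$\sum_{p\in I''}e(p)^2\le\mathrm{cost}(I,S)+O(U/L),\qquad\sum_{p\in I''}d(p,\hat A)^2\le L^9U .$$

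*Proof.* The expected size of $S''\setminus S'$ is at most $2NL^{-98}+x/L^{50}\le x/L$. With probability at least $1-1/L$, this integer is less than $x$, and then $|S''|\le k$.

A point in the core of an occupied anchor has the same proxy as its closest center in $S'$, by (9). For such points $e(p)\le d(p,S')$. Let $E'$ be the rest of $I$. A point of $E'\setminus E$ lies in the core of a vacant anchor, so $r(p)\le d(p,S')$. With Lemma 5(d), this gives
$$\sum_{p\in E'}\big(r(p)+d(p,S')\big)^2\lesssim U.\tag{10}$$
Call $p\in E'$ *outer* if $r(p)+d(p,S')\ge R/L^6$, and *inner* otherwise. This classification does not depend on the hierarchy.

*Outer points.* By (10), there are $O(L^{13}y)$ of them. Delete those that are not lucky at scale $R$. With probability at least $1-1/L$, fewer than $y$ are deleted, so at least $n-z$ points remain.

Lemma 7(b) applies to the others, since $r(p)+d(p,S')\lesssim LR$ by (2) and Lemma 6. It gives $e(p)\le(1+1/L)d(p,S')$, unless there is a hub $u$ with $d(p,u)+r(u)\le\xi:=L^{-197}R$.

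In that event we exchange $p$ for a nearby outlier. Since $p$ is outer and $r(p)\le4\xi$, Lemma 6(b) shows that $p$ is not settled. Hence $d(u,S)\ge R/3$. By Lemma 3(b) and (2),
$$|I\cap B(u,\xi)|\lesssim Lf/R^2,\qquad |B(u,r(u))|\ge g/\xi^2=L^{384}f/R^2 .$$
So $B(u,r(u))\setminus I$ has at least $|I\cap B(u,\xi)|$ points. These sets are disjoint for distinct hubs. We can therefore replace every such $p$ by a distinct point $p'\in B(u,r(u))\setminus I$. This point lies in the piece of $u$ and within $\xi$ of $p$, so $e(p')\le(1+2/L)d(p,S')$. Let $I''$ result from $I$ by these deletions and replacements.

*Inner points.* Let $s$ be the closest center of $p$ in $S'$, and write $\ell=d(p,s)$ and $u=\pi(p)$. By (2), (9) and Lemma 4(b),
$$d(p,u)+r(u)\lesssim L^4(r(p)+\ell)\le R/L^2 .$$
By Lemma 6(c), both $p$ and $u$ are settled. Lemmas 6(b) and 7(a) then give
$$\ell\le5L^6r(p),\qquad e(p)\le d(p,u)+e(u)\lesssim L^{17}r(p).\tag{11}$$
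There are three cases.

*Case 1: $t(p)$ is defined.* If $p$ is lucky at this scale, Lemma 7(b) gives $e(p)\le(1+1/L)\ell$. Its second alternative is impossible, since $r(p)\ge L^{-60}t(p)$. By (11), the points in blocked patches cost $O(L^{34}gx/L^{50})\le U/L$ in total. By (10) and (11), the other unlucky points have expected total cost $O(L^{34-98}U)$. This total is at most $U/L$ with probability at least $1-1/L$.

*Case 2: $r(p)>L^{20}R_0$.* Since $r(s)\le L^6R_0$, we have $\ell\gtrsim L^{20}R_0$. Also $d(s,A)\le L^{10}R_0$ and $e(u)\le L^{13}R_0$. By (9), $e(p)\le(1+O(1/L))\ell$.

*Case 3: $p$ is deep and unmarked.* Then $p$ is adjacent to no defect. We may assume that $\pi(s)\ne u$, since otherwise $e(p)\le\ell$.

We first show that $d(s,A)\le\ell/L$. If $s$ is stray, (4) and (11) give $r(s)<\ell/L^9$, and Lemma 4(b) applies. Otherwise $d(s,a)\le Lr(a)$ for an anchor $a$, and $a=\pi(s)\ne\pi(p)$. Then (9) gives $\ell\gtrsim L^3r(a)$. It follows in both cases that $d(p,u)\le(1+O(1/L))\ell$.

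We next show that $e(u)\le\ell/L$. If $u$ is vacant, it is a defect. Then (4) and (11) give $r(u)\lesssim\ell/L^9$, and Lemma 7(a) applies. If $u$ is occupied, then $e(u)\le Lr(u)$, while $\pi(s)\ne u$ gives $L^3r(u)/4<d(s,u)\lesssim\ell$. Thus $e(p)\le(1+O(1/L))\ell$.

Together with the cost bound of Lemma 6, these estimates prove the first inequality of the lemma.

*Distances to $\hat A$.* If $Q_a$ lies in the cluster of $s\in S$, then
$$\mathbb E\sum_{p\in Q_a}d(p,\hat a)^2\le4\sum_{p\in Q_a}d(p,s)^2.$$
For $p\in E$, applying Lemma 4(b) to its closest center in $S$ gives $d(p,\hat A)\lesssim L^4(r(p)+d(p,S))$. A replacement $p'$ of $p$ has $d(p',\hat A)\le6\xi\le d(p,S)$. The total has expectation $O(L^8U)$, and Markov's inequality concludes the proof. ∎

We summarize each piece with the exponential rings of [HM04]. Displacements are charged through pendant edges, as in [GLZ19]. For a point $p$ with proxy $a$, let $\sigma(p)=\sqrt{U/n}+d(p,\hat a)$, and let $t_p$ be the largest power of two not exceeding $\sigma(p)/L^6$. A *class* consists of the points with the same proxy, the same value $t_p=t$, and the same $t$-tile. By Lemma 1, a piece has $L^{O(D)}$ classes.

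The summary $T_i$ of a piece $P_i$ is a weighted instance in $P\times\mathbb R$ with the sum metric, whose doubling dimension is $O(D)$. For each class, of scale $t$ say, pick a member $v$. Include the candidate center $(v,0)$, and a client $(v,t)$ whose weight is the size of the class. The distance from this client to any candidate is at least the true distance of every member of the class. Thus a summary never underestimates a cost.

**Theorem 1.** *Given $U,f,R,W$, one can efficiently compute disjoint pieces $P_i\subseteq P$ and summaries $T_i$ of size $L^{O(D)}$. For the correct parameters, with probability at least $1/2$ there are nonnegative integers $k_i\le|T_i|$ and $w_i\le|P_i|$ such that*
$$\sum_ik_i\le k,\qquad\sum_iw_i\ge n-z,\qquad\sum_i\mathrm{OPT}_{k_i,\,|P_i|-w_i}(T_i)\le\big(1+O(\log n/L)\big)U .$$

*Proof.* We first check that $\sigma(p)\lesssim\sqrt{U/n}+d(p,\hat A)$. Let $\hat a$ be the point of $\hat A$ closest to $p$. The claim is clear if $\pi(p)=a$. Otherwise, with $u=\pi(p)$, Lemma 4(a) and (9) give
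$$L^3\max\{r(a),r(u)\}<d(a,u)\le3d(p,a).$$
Hence $d(p,\hat u)\lesssim d(p,a)\lesssim d(p,\hat a)$.

Take the solution of Lemma 8. Replace each center by the candidate of its class, let $k_i$ count the candidates so obtained in $T_i$, and put $w_i=|I''\cap P_i|$. A point $p\in I''$ served by a center $s$ of its piece now has distance at most $e(p)+2t_p+t_s$. Moreover,
$$2t_p+t_s\lesssim L^{-6}\big(\sqrt{U/n}+d(p,\hat A)+e(p)\big).$$
The squares of these errors sum to $O(U/L^3)$. Minkowski's inequality, Lemma 8 and (1) give the result. ∎

### 3.5 Sharing the budgets

Consider at most $n$ lists, each with at most $K=L^{O(D)}$ *options*. An option is a triple $(j,w,c)$ of nonnegative integers with $j\le K$, recording centers used, points served and cost. Every list contains $(0,0,0)$. A *selection* $F$ takes one option from each list, and $j(F),w(F),c(F)$ denote its totals. We assume that $w(F)\le n$ for all $F$.

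A table indexed by all values of $j$ would not fit in a reducer. We narrow the table by a proximity argument in the spirit of [EW20]; see [Paw26] for such arguments in multiple-choice knapsack.

**Lemma 9.** *Let $1\le C\le(nL)^{O(1)}$, and suppose that a selection $F^*$ has $j(F^*)\le k$, $w(F^*)\ge n-z$ and $c(F^*)\le C$. One can efficiently find a selection with $j\le k$, $w\ge n-z$ and $c\le(1+O(1/L))C$.*

*Proof.* Add $k$ dummy lists $\{(0,0,0),(1,0,0)\}$, so that we may assume $j(F^*)=k$. Call an option *cheap* if its cost is at most $C/(LK^3)$. At most $LK^3$ options of $F^*$ are not cheap.

*Algorithm.* Let $\nu$ range over the powers of $1+1/L$, from just below $1/C$ to just above $n$. For each $\nu$, compute a selection $F_\nu$ with $k\le j(F_\nu)<k+K$ that, for some real $\mu$, maximizes $w-\nu c-\mu j$ over the cheap options of every list. To do so, form in each list the upper concave hull of the points $(j,w-\nu c)$ of its cheap options. Then take the edges of all hulls by decreasing slope until their widths first total at least $k$.

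For each pair of consecutive values $\nu<\nu'$, order the lists so that the $j$-totals of $F_\nu$ and $F_{\nu'}$ differ by $O(K)$ on every prefix. It suffices to compute cumulative absolute sums separately for the positive and the negative differences, and to sort by these sums.

Build a balanced binary tree on this order, and run the following dynamic program. A node keeps partial selections whose $j$-total is within $H=O(LK^6)$ of that of $F_\nu$ on its lists. It rounds their positive costs up to powers of $1+1/L^2$, and drops costs above $2C$. For each $j$-total and rounded cost, it keeps one entry of largest $w$.

Tables have size $L^{O(D)}$, so $\lfloor\delta\log_2n\rfloor$ levels can be evaluated per round. The chosen options are recovered by a downward pass. Among all root entries with $j=k$ and $w\ge n-z$, return one of least cost.

Rounding loses a factor $1+O(1/L)$ in total. It thus suffices to exhibit, for one of the trees, a selection with $j=k$, $w\ge w(F^*)$ and $c\le(1+3/L)C$ whose $j$-total is within $H/2$ of that of $F_\nu$ on every prefix.

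*Existence.* For each $\nu$, apply Fact 1 to the differences in $j$ between $F_\nu$ and $F^*$, in any order. Let $G_\nu$ agree with $F_\nu$ on the blocks where all options of $F^*$ are cheap, and with $F^*$ elsewhere. Then $j(G_\nu)=k$, and $G_\nu$ differs from $F_\nu$ in $O(LK^4)$ lists. The integer $\Sigma_\nu=c(G_\nu)-c(F^*)$ is at least $-C$, and the choice of $F_\nu$ gives
$$w(G_\nu)-w(F^*)\ge\nu\Sigma_\nu .$$
For the largest $\nu$, this forces $\Sigma_\nu\le0$. If $\Sigma_\nu\le0$ also holds for the smallest $\nu$, the left side is an integer above $-1$, and that $G_\nu$ is the required selection.

Otherwise, some consecutive values satisfy $\Sigma_\nu>0\ge\Sigma_{\nu'}$. Choose $q\in[0,1]$ with $(1-q)\nu\Sigma_\nu+q\nu'\Sigma_{\nu'}=0$. The mixture $(1-q)G_\nu+qG_{\nu'}$ has $w\ge w(F^*)$, and its cost is $c(F^*)+q|\Sigma_{\nu'}|/L\le(1+1/L)C$.

Apply Fact 1 to the differences in $j$ between $G_{\nu'}$ and $G_\nu$, in the order built for this pair. The leftover lists form one more zero-sum block, of size at most $2K^3$. Allow each block to be switched fractionally from $G_\nu$ to $G_{\nu'}$, and minimize the cost subject to $w\ge w(F^*)$. The mixture is feasible for this linear program, and an optimal vertex has at most one fractional block. Round that block so that $w$ does not decrease. Wherever $G_\nu$ and $G_{\nu'}$ differ, both options are cheap, so the cost rises by at most $2C/L$. The $j$-total remains $k$.

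On any prefix, the $j$-totals of $G_\nu$ and $G_{\nu'}$ differ by $O(LK^5)$. By Fact 1, all but $O(LK^5)$ lists of the prefix lie in zero-sum blocks contained in it. So the $j$-total of our selection is within $O(LK^6)$ of that of $G_\nu$, and hence of that of $F_\nu$. ∎

### 3.6 Complete algorithm

Let `SeqOut` be a sequential algorithm with the following guarantee, for some $\alpha,\rho,\tau\ge1$. Given a weighted instance $T$ of doubling dimension $O(D)$ and budgets $k',z'$, it returns at most $\rho k'$ candidate centers. After deleting at most $\tau z'$ units of weight, their cost is at most $\alpha\,\mathrm{OPT}_{k',z'}(T)$. Its working space is polynomial in the number of clients and candidates.

Let $U$ range over the powers of $1+1/L$ in $[1,2n\Delta^2]$. For each $U$ and each triple $(f,R,W)$, perform $\Theta(\log n)$ independent runs of the following steps, all in parallel.

1. Compute the pieces and summaries of Theorem 1.
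2. For each piece $P_i$, one reducer calls `SeqOut` on $T_i$ with budgets $j$ and $|P_i|-w$, for all $1\le j\le|T_i|$ and $1\le w\le|P_i|$ in turn. Each call yields an option $(j,w,c)$, where $c$ is the cost of the result in units of $\alpha U/(nL)$, rounded up.
3. Let $C=(1+\gamma/2)nL$. As the options are produced, drop those with $c>C$. Among options with the same $j$ whose costs are all zero, or lie between the same consecutive powers of $1+1/L$, keep one of largest $w$. Add the option $(0,0,0)$.
4. Run the algorithm of Lemma 9, and take the union of the center sets of the selected options.

A run is abandoned if it exceeds its memory bound or finds no selection. The algorithm returns the result whose recorded cost, in the original units, is least.

**Theorem 2.** *Fix $\delta\in(0,1)$. For all $k$, $z$ and $\gamma\in(0,1)$, with high probability the algorithm returns a set of at most $\rho k$ centers whose cost, after discarding at most $\tau z$ points, is at most*
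$$(1+\gamma)\,\alpha\cdot\mathrm{OPT}.$$
*The number of rounds depends only on $\delta$. The local memory is $n^\delta(\log n/\gamma)^{O(D)}$, and the aggregate memory is $n(\log n/\gamma)^{O(D)}\log\Delta$.*

*Proof.* Consider a completed run, with selected options $(j_i,w_i,c_i)$. It opens at most $\rho\sum_ij_i\le\rho k$ centers. The number of points it discards is at most
$$\Big(n-\sum_i|P_i|\Big)+\tau\sum_i(|P_i|-w_i)\le\tau z .$$
Since summaries never underestimate costs, its true cost is at most the recorded one.

With high probability, some run with the correct parameters satisfies the conclusion of Theorem 1. Consider in this run the options for the pairs $(k_i,w_i)$. Rounding adds at most $n$ units to their total cost, and Step 3 loses a factor at most $1+1/L$. So some selection meets both budgets with cost $(1+O(\log n/L))nL\le C$. By Lemma 9, the run records a cost of at most
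$$(1+O(1/L))(1+\gamma/2)\,\alpha U\le(1+\gamma)\,\alpha\cdot\mathrm{OPT}.$$

Step 3 leaves $L^{O(D)}$ options per piece, so every run is efficient. There are $L^{O(1)}\log\Delta$ runs, and the best one is found by sorting. ∎

Steps 1–3 never use $k$ or $z$. By a union bound, one execution of these steps serves all pairs $(k,z)$ with high probability. Only Step 4 must be repeated when the budgets change.

## 4 Instantiation with different sequential algorithms

Since a summary has only $L^{O(D)}$ candidates, `SeqOut` may try all center sets. This takes space $L^{O(D)}$ and time $\exp(L^{O(D)})$, and gives $\alpha=\rho=\tau=1$. Theorem 2 then yields a $(1+\gamma)$-approximation with at most $k$ centers and at most $z$ outliers. For fixed $D$ and $\gamma$, the local memory is $n^\delta\,\mathrm{polylog}\,n$ and the local time is quasi-polynomial.

For polynomial local time, one can use the local search of [FKRS19]. For fixed doubling dimension and fixed $\epsilon>0$, it chooses in polynomial time at most $(1+\epsilon)k$ of the given candidates, with $z$ outliers and cost at most $1+O(\epsilon)$ times the optimum. As observed in [DPP22], weights affect only its evaluation of the objective. Its execution on the multiset of clients can therefore be simulated in space polynomial in the summary. With $\epsilon=\gamma$, Theorem 2 gives ratio $1+O(\gamma)$, with $(1+\gamma)k$ centers and $z$ outliers. These are the guarantees of the corresponding instantiation in [DPP22], now with local memory independent of $k$ and $z$.

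## 5 Conclusions

In doubling metrics, k-means with outliers can be approximated arbitrarily well in a constant number of MapReduce rounds, with both budgets respected and with local memory independent of them. Our exponents are large, and we make no claim of practicality. Natural next steps are to replace $(\log n/\gamma)^{O(D)}$ by $(2/\gamma)^{O(D)}\,\mathrm{polylog}\,n$, and to determine how few rounds suffice.
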